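\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ang}{\operatorname{ang}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\gb}[1]{\langle #1\rangle}

\title{The Exact Worst-Case Threshold for\\ Gaussian Binary Embeddings of Arbitrary Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
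\maketitle

\begin{abstract}
Let $A$ be an $m\times n$ Gaussian matrix and let $K$ be a subset of the unit sphere with Gaussian width $\omega(K)$. We determine, including the leading constant, how large $m$ must be in terms of $\omega(K)$ for $x\mapsto\sgn(Ax)$ to preserve all angles in $K$ up to an error $\delta$. For every $\delta\in(0,1)$ the threshold is $2\omega^2(K)/\Psi(\delta)$, where $\Psi$ is an explicit truncated Gaussian moment. For small $\delta$ this is asymptotic to $\frac{12}{\pi}\delta^{-3}\omega^2(K)$. Above the threshold every set is embedded with high probability, and below it the effectively sparse vectors are not. Likewise, the threshold for all points at distance at least $\delta$ to receive different codes is $2\pi\omega^2(K)/(\pi\delta-\sin\pi\delta)$. Both results follow from sharp upper and lower envelopes for the Hamming distance at each angle.
\end{abstract}

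\section{Introduction}
A binary embedding replaces each point of a high-dimensional set by a short string of bits from which distances can still be read. The standard construction, used in hashing and in one-bit compressed sensing, records the side on which the point lies of each of $m$ random hyperplanes. Let $A\in\R^{m\times n}$ have independent standard normal entries, and let $d_A(x,y)$ be the fraction of coordinates in which $\sgn(Ax)$ and $\sgn(Ay)$ differ. For unit vectors, its mean is $\ang(x,y)=\pi^{-1}\arccos(x^Ty)$. Given a subset $K$ of the unit sphere, the goal is to have
\begin{equation}\label{goal}
|d_A(x,y)-\ang(x,y)|\le\delta\qquad\text{for all }x,y\in K.
\end{equation}
The size of $K$ is measured by its Gaussian width $\omega(K)=\E\sup_{x\in K}h^Tx$, where $h$ is a standard Gaussian vector. For linear embeddings, Gordon's theorem \cite{Gordon} gives the worst-case distortion $\omega(K)/\sqrt m$ with the correct constant. This paper proves the corresponding result for \eqref{goal}.

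{\bf Arbitrary sets:} Plan and Vershynin \cite{PV} proved \eqref{goal} for $m\gtrsim\delta^{-6}\omega^2(K)$. Oymak and Recht \cite{OR} reduced this to $\delta^{-4}\log(1/\delta)\,\omega^2(K)$, as a consequence of a finer bound in terms of covering numbers and local widths. Bilyk and Lacey \cite{BL} reached the order $\delta^{-3}\omega^2(K)$ for a modified map, which first rounds each point to a net of $K$. Dirksen, Mendelson and Stollenwerk \cite{DMS} showed that the power $\delta^{-3}$ can be necessary for randomly shifted hyperplanes, and Dirksen and Strachan \cite{DS} constructed subsets of the sphere for which the order $\delta^{-3}\omega^2(K)$ is necessary and sufficient in \eqref{goal}. All these results involve unspecified constants. We show that the worst-case threshold is
\begin{equation}\label{threshold}
m=\frac{2\,\omega^2(K)}{\Psi(\delta)},\qquad \Psi(\delta)=\E\big[g^2\one\{|g|\le\gamma_\delta\}\big],
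\end{equation}
where $g$ is standard normal and $\Pro(|g|\le\gamma_\delta)=\delta$. The upper bound is nonasymptotic and uniform in $K$, $n$ and $\delta$.

The formula has a simple interpretation. If $K$ has nearly all of its width close to a point $x_0$, then a small motion inside $K$ can displace $Ax_0$ by any vector of squared length about $\omega^2(K)$. Changing the signs of the $\delta m$ smallest entries of $Ax_0$ costs a squared length of about $m\Psi(\delta)$, and the two points $x,y$ can share this cost. This mechanism underlies the lower bounds of \cite{DMS,DS}. Our main task is to show that no set, however its width is spread over scales, can do worse.

{\bf Local behavior:} For hashing and for signal recovery it may be enough that distant points receive distant codes. Oymak and Recht \cite{OR} obtained this at scale $\delta$ from $m\gtrsim\delta^{-3}\log(1/\delta)\,\omega^2(K)$ samples. We find the exact worst-case threshold here as well. As $\delta\to0$, it is smaller than \eqref{threshold} by a factor of $\pi$.

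{\bf Comparison inequalities:} Sharp constants for a single projection $Ax$ can be obtained from Gordon's inequality. For example, Montanari and Zhou \cite{MZ} determined exactly how far the empirical law of a one-dimensional projection can be from a Gaussian in Wasserstein distance, and treated higher-dimensional projections up to a constant; see \cite{BM} for arbitrary sets of directions. The Hamming distance depends on the pair $(Ax,Ay)$, and for pairs the usual interpolation produces an antisymmetric term of unknown sign. Panchenko \cite{Pan} discovered that the Ghirlanda--Guerra identities \cite{GG} force such terms to vanish in spin glass models, and the recent preprint \cite{MG} uses this to prove an asymptotic matrix Gordon inequality. We use the same mechanism. We give a direct proof of the form we need, which is uniform over index sets of arbitrary dimension and cardinality. It combines Mourrat's idea of working at a maximizer over the perturbation parameters \cite{Mou} with the induction behind Talagrand's positivity principle \cite{TalSG}.

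\section{Main results on binary embedding}
Throughout, $\Sc^{n-1}$ is the unit sphere and $A$ is a standard Gaussian matrix with rows $a_i^T$, of size $m\times n$ unless stated otherwise. We set $\sgn(0)=1$. The Euclidean and Frobenius norms are both written $\|\cdot\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and a subscript indicates dependence on a parameter.

\begin{definition}[$\delta$-binary embedding]
The matrix $A$ is a $\delta$-binary embedding of $K\subset\Sc^{n-1}$ if \eqref{goal} holds.
\end{definition}

The thresholds are expressed through two increasing bijections of $[0,1]$,
\[
\Psi(\delta)=\int_0^\delta\gamma_u^2\,du,\qquad\Psi_0(\delta)=\delta-\frac{\sin\pi\delta}{\pi}.
\]
The function $u\mapsto\gamma_u$ is convex, with value $0$ and slope $\sqrt{\pi/2}$ at the origin. Hence $\sqrt{\pi/2}\,\delta u\le\gamma_{\delta u}\le\delta\gamma_u$, which gives
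\begin{equation}\label{psi bounds}
\frac\pi6\delta^3\le\Psi(\delta)\le\delta^3,\qquad\int_0^\delta\gamma_u^4\,du\le3\delta^5.
\end{equation}
As $\delta\to0$, we have $\Psi(\delta)\sim\pi\delta^3/6$ and $\Psi_0(\delta)\sim\pi^2\delta^3/6$. We also use two quantities attached to a scale $\alpha>0$.
\begin{itemize}
\item {\bf Covering number:} $M_\alpha(K)$ is the least number of closed balls of radius $\alpha$, centered in $K$, that cover $K$.
\item {\bf Local width:} $\omega_\alpha(K)=\sup_{x\in K}\omega(\{y\in K:\|y-x\|\le\alpha\})$.
\end{itemize}

\begin{theorem}\label{thm embed}
Let $\eps,\delta\in(0,1)$ and $K\subset\Sc^{n-1}$. Under either of the following conditions, $A$ is a $\delta$-binary embedding of $K$ with probability at least $1-2\exp(-c_\eps\delta^2m)$.
\begin{itemize}
\item {\bf Global condition:} $m\ge(2+\eps)\,\omega^2(K)/\Psi(\delta)$.
\item {\bf Local condition:} $m\ge\max\{C_\eps\delta^{-2}\log M_\alpha(K),\ (2+\eps)\,\omega_\alpha^2(K)/\Psi(\delta)\}$ for some $0<\alpha\le\delta$.
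\end{itemize}
\end{theorem}
Since $12/\pi<4$, the condition $m\ge4\delta^{-3}\omega^2(K)$ always suffices, with an absolute constant in the exponent. The global condition improves the bound for arbitrary sets in \cite[Theorem 2.2]{OR}. The local condition improves the first statement of \cite[Theorem 2.5]{OR}, which has $\alpha=c\delta/\sqrt{\log(1/\delta)}$ and an unspecified constant on the width term.

Separating distant points requires fewer samples.

\begin{theorem}\label{thm local}
Let $\eps,\delta\in(0,1)$ and $K\subset\Sc^{n-1}$, and suppose that $m\ge(2+\eps)\,\omega^2(K)/\Psi_0(\delta)$. With probability at least $1-2\exp(-c_\eps\delta^2m)$, all $x,y\in K$ with $\ang(x,y)\ge\delta$ satisfy $d_A(x,y)\ge c_\eps\ang(x,y)$.
\end{theorem}

Both theorems follow from a result that treats each angle separately. Let $S=\{z\in\R^2:z_1z_2\le0\}$. The distance from $z$ to $S$ is
\[
\rho(z)=\min\{|z_1|,|z_2|\}\,\one\{z_1z_2>0\}.
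\]
For $\theta\in[0,1]$ let $\rho_\theta=\rho(g,g')$, where $g,g'$ are jointly Gaussian standard normal variables with correlation $\cos\pi\theta$. For a budget $\lambda>0$ put
\[
t_*(\theta,\lambda)=\sup\{t>0:\E[\rho_\theta^2\one\{\rho_\theta\le t\}]\le\lambda\}\in(0,\infty],
\]
and define the upper and lower envelopes
\[
h_+(\theta,\lambda)=\Pro\big(\rho_\theta\le t_*(\theta,\lambda)\big),\qquad h_-(\theta,\lambda)=1-h_+(1-\theta,\lambda).
\]

\begin{theorem}\label{thm envelope}
Let $\eps,\tau\in(0,1)$ and $K\subset\Sc^{n-1}$. Suppose either that $m\ge2\tau^{-3}\omega^2(K)$, or that
\[
m\ge\max\{C_\eps\tau^{-2}\log M_\alpha(K),\ 2\tau^{-3}\omega_\alpha^2(K)\}\quad\text{for some }0<\alpha\le2\tau.
\]
With probability at least $1-2\exp(-c_\eps\tau^2m)$, all $x,y\in K$ satisfy
\[
h_-(\ang(x,y),\tau^3)-\eps\tau\le d_A(x,y)\le h_+(\ang(x,y),\tau^3)+\eps\tau.
\]
\end{theorem}

\noindent{\bf Optimality for effectively sparse vectors:} All three theorems are sharp on a standard signal class from compressed sensing,
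\[
K_{n,s}=\{x\in\Sc^{n-1}:\|x\|_1\le\sqrt s\}.
\]

\begin{theorem}\label{thm sharp}
Let $K=K_{n,s}$, and suppose that $s\to\infty$, $n/s\to\infty$ and $4s\log(n/s)/m\to\lambda\in(0,\infty)$. Then $2\omega^2(K)/m\to\lambda$, and the following limits hold in probability.
\begin{itemize}
\item {\bf Distortion:} $\sup_{x,y\in K}|d_A(x,y)-\ang(x,y)|\to\Psi^{-1}(\min\{\lambda,1\})$.
\item {\bf Largest cell:} $\sup\{\ang(x,y):x,y\in K,\ d_A(x,y)=0\}\to\Psi_0^{-1}(\min\{\lambda,1\})$.
\item {\bf Envelopes:} For each $\theta\in[0,1]$ and each choice of sign, there are $x,y\in K$, depending on $A$, with $\ang(x,y)\to\theta$ and $d_A(x,y)\to h_\pm(\theta,\lambda)$.
\end{itemize}
\end{theorem}
Thus there is no $\delta\in(0,1)$ at which $2+\eps$ can be replaced by $2-\eps$, either in the global condition of Theorem \ref{thm embed} or in Theorem \ref{thm local}.

The thresholds are exact in the worst case over sets of a given width. Particular sets can need fewer samples: for a subspace, the order $\delta^{-2}\omega^2(K)$ suffices \cite{OR}. Our proof gives a very poor dependence of $c_\eps$ on $\eps$, and the exponent $\delta^2m$ in Theorem \ref{thm local} is smaller than the exponent $\delta m$ in the local result of \cite{OR}.

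Section \ref{sec main} proves Theorems \ref{thm envelope} and \ref{thm embed} from a comparison inequality, which is established in Section \ref{sec compare}. Section \ref{sec local} proves Theorem \ref{thm local}, and Section \ref{sec sharp} proves Theorem \ref{thm sharp}. The standard facts (F1)--(F4) used along the way are stated in the appendix.

\section{Main proofs}\label{sec main}
We identify a pair of vectors with the matrix $X=(x_1,x_2)\in\R^{n\times2}$ and write $\ang X=\ang(x_1,x_2)$. As in \cite{PV}, we soften the Hamming distance. To retain the exact constant we use the quadratic softening
\[
f_t(z)=\big(1-\rho(z)^2/t^2\big)_+\ \ge\ \one_S(z),\qquad p_t(\theta)=\E\big(1-\rho_\theta^2/t^2\big)_+,\qquad p_0(\theta)=\theta.
\]
The central estimate is the following.

\begin{theorem}\label{thm soft}
Let $\eta\in(0,1/2]$, $t>0$, $N=tm$ and $0\le w\le t\sqrt N$. Suppose that $N\ge C_\eta$ and that $K_1,K_2\subset\Sc^{n-1}$ satisfy one of the following conditions.
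\begin{itemize}
\item[(i)] Both sets have width at most $w$.
\item[(ii)] For some $\alpha\le2t$ and $j=1,2$, we have $\omega_\alpha(K_j)\le w$ and $\log M_\alpha(K_j)\le\eta^4\min\{t,1\}N$.
\end{itemize}
Then
\begin{equation}\label{soft}
\E\sup_{X\in K_1\times K_2}\Big[\sum_{i=1}^mf_{\eta t}(X^Ta_i)-m\,p_t(\ang X)\Big]\le\frac{2w^2}{t^2}+C\eta N.
\end{equation}
\end{theorem}
Like \cite{OR}, we split the problem into a net and local deviations from it. In case (i) the net is much coarser than $t$, so that it contributes only to the error term. The main term comes from the local problem.

\subsection{Preliminary results}
\begin{lemma}\label{lem soft}
The following hold for $\theta\in[0,1]$.
\begin{itemize}
\item[(a)] $\Pro(\rho_\theta=0)=\theta$, and $\Pro(\rho_\theta\in B)\le\Pro(|g|\in B)$ for every Borel set $B\subset(0,\infty)$.
\item[(b)] $0\le p_{t'}(\theta)-p_t(\theta)\le t'-t$ whenever $0\le t\le t'$.
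\item[(c)] For $t,u>0$, $f_t$ is $(2/t)$-Lipschitz and $\sup_v[f_t(z+v)-\|v\|^2/u^2]\le f_{\sqrt{t^2+u^2}}(z)$.
\item[(d)] For pairs $X,X'$ of unit vectors, $\E|f_t(X^Ta_1)-f_t(X'^Ta_1)|^2\le\max_j\|x_j-x_j'\|+2t$.
\end{itemize}
\end{lemma}
\begin{proof}
The first claim of (a) is the formula for the mean of $d_A$. The second is clear for $\theta\in\{0,1\}$. Otherwise write $g'=g\cos\pi\theta+g''\sin\pi\theta$ with $g''$ independent of $g$. By symmetry, $\Pro(\rho_\theta\in B)=2\Pro(|g|\in B,\ g'/g>1)$. The event $g'/g>1$ forces $g''/g>0$, which has probability $1/2$ given $g$.

By (a), $\rho_\theta$ has a density at most $1$ on $(0,\infty)$. Since $p_t(\theta)=\int_0^1\Pro(\rho_\theta\le t\sqrt u)\,du$, this gives (b).

The Lipschitz bound in (c) holds because $\rho$ is $1$-Lipschitz. The other claim follows from the identity $f_t(z)=\sup_v[\one_S(z+v)-\|v\|^2/t^2]$ and the inequality $\|v\|^2/t^2+\|v'\|^2/u^2\ge\|v+v'\|^2/(t^2+u^2)$.

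For (d), bound the square by the absolute value and replace both occurrences of $f_t$ by $\one_S$. By (b) this costs at most $2t$. What remains is at most $\ang(x_1,x_1')+\ang(x_2,x_2')$, and $\ang(x,x')\le\|x-x'\|/2$.
\end{proof}

\begin{lemma}\label{lem envelope}
Let $\theta\in[0,1]$ and $\tau\in(0,1)$.
\begin{itemize}
\item[(a)] $h_+(\theta,\tau^3)\le\theta+\Psi^{-1}(\tau^3)$ and $h_-(\theta,\tau^3)\ge\theta-\Psi^{-1}(\tau^3)$.
\item[(b)] If $J\ge1$ is an integer and $t_k=\tau\sqrt{J/k}$, then $\min_{1\le k\le J}[p_{t_k}(\theta)+\tau^3/t_k^2]\le h_+(\theta,\tau^3)+\tau/J$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $t_*=t_*(\theta,\tau^3)$ and $h_+=h_+(\theta,\tau^3)$. The law of $\rho_\theta$ restricted to $\{0<\rho_\theta\le t_*\}$ has mass $h_+-\theta$, has second moment at most $\tau^3$, and is dominated by the law of $|g|$. Among all dominated measures of this mass, the second moment is least for the restriction of the law of $|g|$ to an initial interval. Hence $\Psi(h_+-\theta)\le\tau^3$. Applying this at $\theta$ and at $1-\theta$ proves (a).

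For (b), note that $t_*\ge\tau$, because $\E[\rho_\theta^2\one\{\rho_\theta\le\tau\}]\le\tau^3$. For finite $t\le t_*$ we have $p_t(\theta)\le h_+-\tau^3/t_*^2$. Indeed, the right side equals $p_{t_*}(\theta)$ if $t_*<\infty$ and equals $1$ otherwise. Take the least $k\ge1$ with $k/J\ge\tau^2/t_*^2$. Then $k\le J$, $t_k\le t_*$ and $\tau^3/t_k^2-\tau^3/t_*^2\le\tau/J$.
\end{proof}

We next state the comparison inequality. For a Lipschitz function $F:\R^{k\times2}\to\R$ and $\sigma=(\sigma_1,\sigma_2)$ with positive entries, let
\[
Q_\sigma F(Z)=\sup_{V=(v_1,v_2)}\Big[F(Z+V)-\frac{\|v_1\|^2}{\sigma_1}-\frac{\|v_2\|^2}{\sigma_2}\Big].
\]
A scalar $\sigma$ stands for $(\sigma,\sigma)$. The operator $Q_\sigma$ does not increase Lipschitz constants, and $Q_\sigma Q_{\sigma'}=Q_{\sigma+\sigma'}$. For $T\subset\R^{n\times2}$, we write $T_j$ for the set of $j$th columns of its elements.

\begin{theorem}\label{thm compare}
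For each $\eta\in(0,1)$ there is $\zeta(\eta)>0$ such that the following holds for $N\ge C_\eta$. Let $A$ be a $k\times n$ standard Gaussian matrix with $k\le N$, and let $F:\R^{k\times2}\to\R$ be $\sqrt N$-Lipschitz. Let $T\subset\R^{n\times2}$ be finite, with $\omega(T_1),\omega(T_2)\le w\le\sqrt N$ and
\[
\|X\|\le1/2,\qquad\|X^TX-X'^TX'\|\le\zeta(\eta)\qquad\text{for all }X,X'\in T.
\]
Then for every $X^*\in T$ and every scalar $\sigma\ge\eta$,
\[
\E\max_{X\in T}F(AX)\le\E Q_\sigma F(AX^*)+\frac{2w^2}{\sigma}+\eta N.
\]
\end{theorem}

\subsection{The local estimate}
In this subsection and the next, $\eta,t,N,w$ are as in Theorem \ref{thm soft}, and
\[
f=f_{\eta t},\qquad r=t/\eta^2,\qquad b=t/\eta^5,\qquad t'=t\sqrt{1+\eta^2}.
\]
Near a fixed pair, only $O_\eta(N)$ of the $m$ rows matter. Applying Theorem \ref{thm compare} to those rows alone makes the result uniform in $t$.

\begin{lemma}\label{lem local}
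For $j=1,2$, let $B_j\subset\Sc^{n-1}$ be a finite set of width at most $w$ that lies within distance $r$ of a point $x_j^0\in B_j$. Then $B_1\times B_2$ can be partitioned into at most $C_\eta$ classes with the following properties. On each class $\Tc$ the angle varies by at most $\eta t$, and for every $X^*\in\Tc$,
\[
\E\max_{X\in\Tc}\sum_{i=1}^mf(X^Ta_i)\le m\,p_t(\ang X^*)+\frac{2w^2}{t^2}+C\eta N.
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of $x_1^0,x_2^0$, and put $\hat X=(X-\Pi X)/(4r)$, so that $\|\hat X\|\le1/2$. Set $\eta'=\eta^{18}/64$ and $N'=64\eta^{-17}N$. Choose the classes so that any $X,X'$ in the same class satisfy
\[
|\ang X-\ang X'|\le\eta t,\qquad\|\Pi X-\Pi X'\|\le\eta^7t,\qquad\|\hat X^T\hat X-\hat X'^T\hat X'\|\le\zeta(\eta').
\]
The three quantities being discretized range over sets of diameter at most $Cr$, $Cr$ and $1$, in spaces of dimension at most four. Since $r/t=\eta^{-2}$, we need only $C_\eta$ classes. Fix a class $\Tc$ and $X^*\in\Tc$.

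If $r\le1/2$, let $I=\{i:\min_j|a_i^Tx_j^0|\le b\}$. If $r>1/2$, let $I=\{1,\dots,m\}$. In both cases $I$ is determined by $A\Pi$ and $\Pro(i\in I)\le2b$. Conditioning on $|a_i^Tx_j^0|\le b$ does not increase $\E\|\Pi a_i\|^2$, which is at most $2$. As $bm=\eta^{-5}N\ge1$, it follows that
\begin{equation}\label{I size}
\E|I|^2\le6\eta^{-10}N^2,\qquad\E\sum_{i\in I}\|\Pi a_i\|\le C\eta^{-5}N.
\end{equation}

{\bf Rows outside $I$.} We may assume here that $r\le1/2$. Call row $i$ unstable for $x\in B_j$ if
\[
|a_i^Tx_j^0|>b\quad\text{and}\quad|a_i^T(x-x_j^0)|\ge\tfrac12|a_i^Tx_j^0|.
\]
Let $\Gamma_j$ be the maximum over $x\in B_j$ of the number of unstable rows. Write $x-x_j^0=x'-\frac12\|x-x_j^0\|^2x_j^0$, where $x'\perp x_j^0$ and $\|x'\|\le r$. Since $\frac12\|x-x_j^0\|^2\le1/8$, an unstable row has $|a_i^Tx'|\ge|a_i^Tx_j^0|/3$. Therefore
\[
\Gamma_j\le9\max_{x\in B_j}\|DAx'\|^2,\qquad D=\operatorname{diag}\Big(\frac{\one\{|a_i^Tx_j^0|>b\}}{|a_i^Tx_j^0|}\Big).
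\]
The matrix $D$ is independent of the vectors $Ax'$. It satisfies $\|D\|_{op}\le1/b$ and $\E\|D\|^2\le m/b$. By (F2) and the variance bound in (F1),
\[
\E\Gamma_j\le C\big(w^2/b^2+r^2m/b\big)\le C\eta N.
\]
Suppose that $i\notin I$ is not unstable for any column of $X$ or $X^*$. Then $X^Ta_i$ and $X^{*T}a_i$ lie in the same open quadrant, and all their entries exceed $b/2\ge t'$ in absolute value. Hence $f(X^Ta_i)=f_{t'}(X^{*T}a_i)$, and so
\begin{equation}\label{outside}
\max_{X\in\Tc}\sum_{i\notin I}f(X^Ta_i)\le\sum_{i\notin I}f_{t'}(X^{*T}a_i)+2\Gamma_1+2\Gamma_2.
\end{equation}

{\bf Rows in $I$.} Let $A_I$ consist of the rows of $A$ in $I$. For $Z\in\R^{I\times2}$ with rows $z_i^T$, define
\[
F(Z)=\sum_{i\in I}f\big((\Pi X^*)^Ta_i+4rz_i\big).
\]
For $X\in\Tc$, Lemma \ref{lem soft}(c) gives
\[
\sum_{i\in I}f(X^Ta_i)\le F(A_I\hat X)+2\eta^6\sum_{i\in I}\|\Pi a_i\|.
\]
By \eqref{I size}, the last term has mean at most $C\eta N$. Since $0\le F\le|I|$, the event $|I|>\eta^{-11}N$ contributes at most $6\eta N$ to $\E\max_{\Tc}F(A_I\hat X)$.

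Now condition on $A\Pi$, which is independent of the matrices $A\hat X$, and suppose that $|I|\le\eta^{-11}N$. The Lipschitz constant of $F$ is at most $8\eta^{-3}\sqrt{|I|}\le\sqrt{N'}$. Apply Theorem \ref{thm compare} to $\{\hat X:X\in\Tc\}$ with parameters $\eta',N'$, width bound $w/(4r)$ and $\sigma=t^2/(4r)^2=\eta^4/16$. Its last two terms equal $2w^2/t^2+\eta N$. By Lemma \ref{lem soft}(c), $Q_\sigma F(A_I\hat X^*)\le\sum_{i\in I}f_{t'}(X^{*T}a_i)$. Averaging over $A\Pi$, we obtain
\[
\E\max_{X\in\Tc}\sum_{i\in I}f(X^Ta_i)\le\E\sum_{i\in I}f_{t'}(X^{*T}a_i)+\frac{2w^2}{t^2}+C\eta N.
\]
Add the expectation of \eqref{outside} and use $p_{t'}\le p_t+\eta t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm soft}}
Let $\Zc(X)=\sum_if(X^Ta_i)-m\,p_{\eta t}(\ang X)$, which has mean zero. We first choose nets $\bar K_j\subset K_j$ such that
\begin{equation}\label{net}
\log|\bar K_j|\le C\eta^4N,\qquad\E\max_{\bar K_1\times\bar K_2}\Zc\le C\eta N.
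\end{equation}
In case (ii), take the centers of minimal $\alpha$-covers. Then \eqref{net} follows from (F4) with $v=1$.

In case (i) we chain, using the fact that the variance of an increment is controlled by the first power of the distance (compare \cite{BL}). For $k\ge0$, take a maximal subset of $K_j$ with pairwise distances greater than $2^kr$. Let $\bar K_j$ be the set at level $0$. By (F3), the set at level $k$ has log-cardinality at most $Cw^2/(2^kr)^2$, and for large $k$ it is a singleton. Link each pair at level $k$ to a pair at level $k+1$ whose columns are within $2^{k+1}r$ of its own. By Lemma \ref{lem soft}(d), we may apply (F4) to these links with $v=3\cdot2^kr$. Summing over the levels gives
\[
\E\max_{\bar K_1\times\bar K_2}\Zc\le C\sum_{k\ge0}\Big(w\sqrt{\frac m{2^kr}}+\frac{w^2}{4^kr^2}\Big)\le C\eta N.
\]
Thus \eqref{net} holds in both cases.

The expression in \eqref{soft} is bounded and continuous in $X$. By monotone convergence we may therefore replace each $K_j$ by a finite subset containing $\bar K_j$. For each $X^0\in\bar K_1\times\bar K_2$, apply Lemma \ref{lem local} to the parts of $K_1,K_2$ within distance $r$ (case (i)) or $\alpha$ (case (ii)) of the columns of $X^0$. The resulting classes cover $K_1\times K_2$. Since $N\ge C_\eta$, their total number is at most $\exp(C\eta^4N)$.

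For a class $\Tc$ attached to $X^0$, put $\Delta_\Tc=\max_{X\in\Tc}[\Zc(X)-\Zc(X^0)]$. In Lemma \ref{lem local}, choose $X^*$ to minimize $p_t(\ang X^*)$ over $\Tc$. By Lemma \ref{lem soft}(b), $p_{\eta t}(\ang X)$ varies by at most $2\eta t$ on $\Tc$. Hence, for every $X\in\Tc$,
\begin{equation}\label{mean class}
\E\Delta_\Tc\le m\,p_t(\ang X)-m\,p_{\eta t}(\ang X)+\frac{2w^2}{t^2}+C\eta N.
\end{equation}
In particular, $\E\Delta_\Tc\le CN$. The tail bound in (F4) applies to $\Delta_\Tc$ with $v=2r$, so that $mv=2\eta^{-2}N$. A union bound over the classes, followed by integration, gives
\begin{equation}\label{union}
\E\max_\Tc(\Delta_\Tc-\E\Delta_\Tc)\le C\sqrt{\eta^{-2}N\cdot\eta^4N}+C\eta^4N\le C\eta N.
\end{equation}
Finally, for $X\in\Tc$, inequality \eqref{mean class} yields
\[
\sum_if(X^Ta_i)-m\,p_t(\ang X)\le\Zc(X^0)+(\Delta_\Tc-\E\Delta_\Tc)+\frac{2w^2}{t^2}+C\eta N.
\]
Take the maximum over $X$ and apply \eqref{net} and \eqref{union}. \qed

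\subsection{Proof of Theorem \ref{thm envelope}}
Put $J=\lceil3/\eps\rceil$, $t_k=\tau\sqrt{J/k}$ and $w^2=\tau^3m/2$. Choose $\eta\le1/2$ with $C\eta\sqrt J\le\eps/3$, where $C$ is the constant in \eqref{soft}. We may assume that $\tau^2m\ge C_\eta$, since otherwise the claim is empty for small $c_\eps$.

For $1\le k\le J$ we have $t_k\ge\tau$, so $w^2\le t_k^3m$ and $\min\{t_k,1\}t_km\ge\tau^2m$. Taking $C_\eps=\eta^{-4}$, we see that Theorem \ref{thm soft} applies with $t=t_k$ to both $(K,K)$ and $(K,-K)$.

Changing one row of $A$ changes the supremum in \eqref{soft} by at most $1$. By the bounded differences inequality, outside an event of probability $2J\exp(-2\eps^2\tau^2m/9)$, none of these $2J$ suprema exceeds its mean by more than $\eps\tau m/3$. Lemma \ref{lem envelope}(b) then gives
\[
\frac1m\sum_i\one_S(X^Ta_i)\le\min_k\Big[p_{t_k}(\ang X)+\frac{\tau^3}{t_k^2}\Big]+\frac{2\eps\tau}3\le h_+(\ang X,\tau^3)+\eps\tau
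\]
for all $X=(x,\pm y)$ with $x,y\in K$. The left side is at least $d_A(x,y)$ when $X=(x,y)$, and at least $1-d_A(x,y)$ when $X=(x,-y)$. This proves both envelope bounds. The probability takes the stated form because $\min\{1,2Je^{-u}\}\le2e^{-u/\log_2(2J)}$. \qed

\subsection{Proof of Theorem \ref{thm embed}}
Let $\tau^3=2\Psi(\delta)/(2+\eps)$ and $\delta'=\Psi^{-1}(\tau^3)$. By \eqref{psi bounds}, $\delta/2\le\tau\le\delta$. By \eqref{psi bounds} and Cauchy--Schwarz,
\[
\frac{\eps\delta^3}6\le\Psi(\delta)-\Psi(\delta')=\int_{\delta'}^\delta\gamma_u^2\,du\le\sqrt{3\delta^5(\delta-\delta')}.
\]
Thus $\delta-\delta'\ge\eps^2\delta/108$. Apply Theorem \ref{thm envelope} with $\eps^2/108$ in place of $\eps$. By Lemma \ref{lem envelope}(a), the distortion is at most $\delta'+\eps^2\tau/108\le\delta$. \qed

\section{Gaussian comparison for pairs}\label{sec compare}
We prove Theorem \ref{thm compare} by reducing it to sets of controlled cardinality on which the Gram matrix is constant.

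\begin{proposition}\label{prop gram}
Let $\eta\in(0,1)$ and $N\ge C_\eta$. Let $T\subset\R^{n\times2}$ satisfy $\log|T|\le N$ and $X^TX=\Sigma$ for all $X\in T$, where $\tr\Sigma\le1$. Let $A$ be a $k\times n$ standard Gaussian matrix, and let $G\in\R^{k\times2}$ have independent $\mathcal N(0,\Sigma)$ rows. If $F$ is $\sqrt N$-Lipschitz and $\sigma_1,\sigma_2\ge\eta$, then
\[
\E\max_{X\in T}F(AX)\le\E Q_\sigma F(G)+\sum_{j=1}^2\frac{\omega^2(T_j)}{\sigma_j}+\eta N.
\]
\end{proposition}

\subsection{Proof of Proposition \ref{prop gram}}
It suffices to obtain an error of $6\eta N$. Constants in $O(\cdot)$ depend only on $\eta$, and $M\cdot M'$ denotes the Frobenius inner product. Write $\omega_j=\omega(T_j)\le\sqrt{2N}$. The antisymmetric term mentioned in the introduction is
\[
\Omega(X,X')=x_1^Tx_2'-x_2^Tx_1',\qquad|\Omega(X,X')|\le\|X\|\,\|X'\|.
\]

\subsubsection{The interpolation}
{\bf Smoothing.} Let $F_0=F$ and $F_s=Q_{s\sigma}F$ for $s>0$. These functions are $\sqrt N$-Lipschitz in $Z$. For $h>0$, the identity $F_{s+h}=Q_{h\sigma}F_s$ shows that $0\le F_{s+h}-F_s\le hN\max_j\sigma_j/4$ and
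\[
F_{s+h}(Z)\ge F_s(Z+hV)-h\sum_j\|v_j\|^2/\sigma_j.
\]
These properties survive averaging over small translations of $(s,Z)$ that increase $s$, and such averaging changes $F_s$ by a uniformly small amount. At a total cost of $\eta N$, we may thus assume that $F_s(Z)$ is smooth, with bounded derivatives of every positive order. Letting $h\to0$ and optimizing over $V$ gives
\begin{equation}\label{HJ}
\partial_sF_s\ge\tfrac14\operatorname{diag}(\sigma)\cdot(\nabla F_s)^T\nabla F_s.
\end{equation}

{\bf Kernels.} Put $\xi=\eta^2$, and let $R\ge2$ be the integer given by Lemma \ref{lem ramsey}. Fix $\xi=\xi_1>\dots>\xi_R=\xi/2$. For $p<R$, choose a continuous even function $\chi_p:[-1,1]\to[0,1]$ that equals $1$ on $\{|u|\le\xi_{p+1}\}$ and $0$ on $\{|u|\ge\xi_p\}$. Choose an even polynomial $\tilde\chi_p$ within $\xi^R/(3R^2)$ of $\chi_p$ on $[-1,1]$.

Let $z(X,X')$ be the Hermitian inner product of $x_1+\mathrm ix_2$ and $x_1'+\mathrm ix_2'$. Its imaginary part is $\Omega(X,X')$ up to sign. Hence each $\tilde\chi_p(\Omega)$ is a real linear combination of finitely many kernels $\operatorname{Re}(z^j\bar z^{j'})$. Let $\kappa^1,\dots,\kappa^\ell$ list these kernels, the constant $1$, and the kernels $(Xe)^T(X'e)$ for $e=e_1,\ e_2,\ (e_1+e_2)/\sqrt2$. On $T$, each $\kappa^l$ is bounded by $1$, constant on the diagonal, and positive semidefinite by the Schur product theorem. The number $\ell$ and all the coefficients depend only on $\eta$.

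{\bf Free energy.} Let $Y_l$ be a centered Gaussian process on $T$ with covariance $\kappa^l$. For a $2\times2$ matrix $P\succeq0$, let $W_P\in\R^{n\times2}$ have independent $\mathcal N(0,P)$ rows. Take $A,G,W_P,Y_1,\dots,Y_\ell$ to be independent. With $\beta=1/\eta$, $s\in[0,1]$ and $b\in\R^\ell$, define
\begin{gather*}
Z_s(X)=\sqrt{1-s}\,AX+\sqrt s\,G,\qquad H(X)=F_s(Z_s(X))+W_P\cdot X+\sum_lb_lY_l(X),\\
\phi(s,P,b)=\beta^{-1}\E\log\sum_{X\in T}e^{\beta H(X)}.
\end{gather*}
Brackets $\gb{\cdot}$ denote the average over independent samples $X^1,X^2,\dots$ from the probability measure on $T$ proportional to $e^{\beta H}$. For a kernel $\kappa$ we write $\kappa_{qq'}=\kappa(X^q,X^{q'})$. Put $\nu=\eta/\ell$ and
\[
\Phi(s)=\max_{P\succeq0,\ b\in\R^\ell}\Big\{\phi(s,P,b)-\frac14\sum_j\sigma_jP_{jj}-\frac2\nu\sum_l(b_l-\nu\sqrt N)^2\Big\}.
\]
We have $\phi(s,P,b)\le\phi(s,0,b)+\sum_j\omega_j\sqrt{P_{jj}}$ and $|\partial_{b_l}\phi|\le\E\max_TY_l\le\sqrt{2N}$. The maximum therefore exists. Comparison with $P=0$ and the first-order condition in $b$ show that every maximizer satisfies
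\begin{equation}\label{compact}
\tr P\le64N/\eta^2,\qquad\tfrac12\nu\sqrt N\le b_l\le\tfrac32\nu\sqrt N.
\end{equation}
In particular, $\Phi$ is continuous on $[0,1]$. At $s=0$ we use Jensen's inequality. At $s=1$ we use $\log|T|\le N$, \eqref{compact} and $\omega_j\sqrt{P_{jj}}-\sigma_jP_{jj}/4\le\omega_j^2/\sigma_j$. This gives
\[
\Phi(0)\ge\E\max_TF_0(AX),\qquad\Phi(1)\le\E F_1(G)+\sum_j\omega_j^2/\sigma_j+4\eta N.
\]
The lower right Dini derivative of $\Phi$ at $s$ is at least $\partial_s\phi(s,P,b)$ for any maximizer $(P,b)$. It thus remains to prove that
\begin{equation}\label{derivative goal}
\partial_s\phi(s,P,b)\ge-\eta N
\end{equation}
for each $s\in(0,1)$ and each maximizer. We fix such $s,P,b$ for the rest of the proof.

\subsubsection{Ghirlanda--Guerra identities at a maximizer}
Fix $l$. Let $\varphi(u)=\beta^{-1}\log\sum_Xe^{\beta(H(X)+uY_l(X))}$ and $y=\E\gb{Y_l}$. Maximality in $b_l$ gives
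\[
\E\varphi(u)\le\E\varphi(0)+uy+2u^2/\nu\qquad\text{for all }u\in\R.
\]
By \eqref{compact} and (F1), $\operatorname{Var}\varphi(u)=O(N)$ for $|u|\le\sqrt N$. For $u>0$, Jensen's inequality gives
\[
u\gb{|Y_l-y|}\le\beta^{-1}\log\gb{e^{\beta u|Y_l-y|}}\le\beta^{-1}\log2+\max_\pm\big[\varphi(\pm u)-\varphi(0)\mp uy\big].
\]
Taking $u=N^{1/4}$, we find that $\E\gb{|Y_l-y|}=O(N^{1/4})$.

Let $\psi$ be a function of $X^1,\dots,X^p,A,G$ with $|\psi|\le1$. Gaussian integration by parts in $Y_l$ gives
\[
\E\gb{\psi Y_l(X^1)}=\beta b_l\E\Big\langle\psi\Big(\sum_{q=1}^p\kappa^l_{1q}-p\kappa^l_{1,p+1}\Big)\Big\rangle,\qquad y=\beta b_l\E\gb{\kappa^l_{11}-\kappa^l_{12}}.
\]
Subtract $y\E\gb\psi$ from the first identity and divide by $\beta b_l\ge\beta\nu\sqrt N/2$. The diagonal terms cancel because $\kappa^l_{11}$ is constant. For $\kappa=\kappa^l$ we obtain
\begin{equation}\label{GG}
p\E\gb{\psi\kappa_{1,p+1}}=\E\gb\psi\E\gb{\kappa_{12}}+\sum_{q=2}^p\E\gb{\psi\kappa_{1q}}+O(N^{-1/4}).
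\end{equation}
By linearity, \eqref{GG} also holds for each $\tilde\chi_p(\Omega)$ and for each entry of the positive semidefinite matrix
\[
D(X,X')=\tfrac12(X-X')^T(X-X')=\Sigma-\tfrac12(X^TX'+X'^TX).
\]

\subsubsection{The antisymmetric term is small}
Let $\mu=\E\gb{\one\{|\Omega_{12}|\ge\xi\}}$. Let $\Ec_p$ be the event that $|\Omega_{qq'}|\ge\xi_p$ for all $q<q'\le p$, and put $\mu_p=\E\gb{\one_{\Ec_p}}$. Then $\mu_1=1$, while $\mu_R=0$ by Lemma \ref{lem ramsey}.

On $\Ec_p\setminus\Ec_{p+1}$, some $q\le p$ has $\chi_p(\Omega_{q,p+1})=1$. By symmetry,
\[
\mu_{p+1}\ge\mu_p-p\E\gb{\one_{\Ec_p}\chi_p(\Omega_{1,p+1})}.
\]
Apply \eqref{GG} with $\psi=\one_{\Ec_p}$ and $\kappa=\tilde\chi_p(\Omega)$, and then replace $\tilde\chi_p$ by $\chi_p$. For $N\ge C_\eta$ the total error is at most $\xi^R/R$. The terms with $2\le q\le p$ vanish on $\Ec_p$, and $\E\gb{\chi_p(\Omega_{12})}\le1-\mu$. Therefore $\mu_{p+1}\ge\mu\mu_p-\xi^R/R$. Iterating gives $0=\mu_R\ge\mu^{R-1}-\xi^R$. Hence $\mu\le\xi$, and
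\begin{equation}\label{anti}
\E\gb{|\Omega_{12}|}\le2\xi=2\eta^2.
\end{equation}

\subsubsection{The derivative}
For $e\in\R^2$, Gaussian integration by parts shows that the right derivative of $u\mapsto\phi(s,P+uee^T,b)$ at $0$ is $\frac\beta2e^T\E\gb{D_{12}}e$. Maximality in $P$ therefore implies
\begin{equation}\label{P optimal}
\tfrac\beta2\E\gb{D_{12}}\preceq\tfrac14\operatorname{diag}(\sigma).
\end{equation}
Let $U_q=\nabla F_s(Z_s(X^q))$, so that $\|U_q\|^2\le N$, and let $\Lambda=\E\gb{U_1^TU_1}\succeq0$. The covariance between corresponding rows of $Z_s(X)$ and $Z_s(X')$ has derivative $\Sigma-X^TX'$ in $s$. This vanishes when $X=X'$, so no second derivative of $F_s$ appears in the Gaussian interpolation formula:
\begin{equation}\label{interp}
\partial_s\phi=\E\gb{(\partial_sF_s)(Z_s(X^1))}-\frac\beta2\E\big\langle(\Sigma-(X^1)^TX^2)\cdot U_1^TU_2\big\rangle.
\end{equation}
Split $\Sigma-(X^1)^TX^2$ into its symmetric and antisymmetric parts. Since $D_{12}\succeq0$,
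\begin{align*}
(\Sigma-(X^1)^TX^2)\cdot U_1^TU_2&=D_{12}\cdot U_1^TU_2-\tfrac12\Omega_{12}\,\Omega(U_1,U_2)\\
&\le\tfrac12D_{12}\cdot(U_1^TU_1+U_2^TU_2)+\tfrac N2|\Omega_{12}|.
\end{align*}
Apply \eqref{GG} with $p=1$, taking for $\psi$ the entries of $U_1^TU_1/N$. This gives
\[
\E\gb{D_{12}\cdot U_2^TU_2}=\E\gb{D_{12}\cdot U_1^TU_1}=\E\gb{D_{12}}\cdot\Lambda+O(N^{3/4}).
\]
Substituting into \eqref{interp} and using \eqref{HJ} and \eqref{anti}, we conclude that
\[
\partial_s\phi\ge\Big(\tfrac14\operatorname{diag}(\sigma)-\tfrac\beta2\E\gb{D_{12}}\Big)\cdot\Lambda-\frac{\eta N}2-O(N^{3/4}).
\]
The first term is nonnegative by \eqref{P optimal}. This proves \eqref{derivative goal} for $N\ge C_\eta$. \qed

\subsection{Proof of Theorem \ref{thm compare}}
We divide each $T_j$ into small cells in such a way that the width of the set of centers and the width of a cell add up to little more than $w$. Let $J$ be a large integer depending on $\eta$, and put $\zeta=\zeta(\eta)=1/J$. We take $N$ large in terms of $J$.

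{\bf Choice of cells.} Let $(\mathcal A_q)$ be the partitions of $T_j$ given by (F3), and choose $q_0$ with $N\le2^{q_0}<2N$. By the pigeonhole principle, each $x\in T_j$ has a level $q\in[q_0,q_0+J)$ such that
\[
\diam\mathcal A_q(x)\le d_q:=C\zeta\sqrt N\,2^{-q/2}\le C\zeta.
\]
Fix one such level. Call $\mathcal A_q(x)$ the cell of $x$, and call $(q,\lfloor\omega(\mathcal A_q(x))/(\zeta\sqrt N)\rfloor)$ its type. The types of the two columns split $T$ into at most $J^2(J+1)^2$ parts. By (F1), at a cost of $C\sqrt{N\log J}\le\zeta N$, it is enough to bound the expected maximum over one part $T'$.

Let $(q_j,l_j)$ be the type of column $j$ on $T'$, and put $w_j=(l_j+1)\zeta\sqrt N$. The points of $T_j'$ have at most $2^{2^{q_j}}$ different cells, each of width between $w_j-\zeta\sqrt N$ and $w_j$. Choose a center in each cell. Write $\bar x$ for the center of the cell of $x$, write $\bar X=(\bar x_1,\bar x_2)$, and let $\bar T_j$ be the set of centers.

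For a cell with center $\bar x$, consider the maxima of $h^T(x-\bar x)$ and of $\|A(x-\bar x)\|$ over the cell. They are $d_{q_j}$-Lipschitz functions of the Gaussian vector $h$ and of $A$, respectively. The first has mean at least $w_j-\zeta\sqrt N$. By (F2) and $k\le N$, the second has mean at most $w_j+C\zeta\sqrt N$. Since $2^{q_j/2}d_{q_j}=C\zeta\sqrt N$, fact (F1) bounds the expected largest deviation from these means, over all cells, by $C\zeta\sqrt N$. The cells are subsets of $T_j$, so
\begin{equation}\label{additive}
\omega(\bar T_j)+w_j\le w+C\zeta\sqrt N,\qquad\E\max_{x\in T_j'}\big(\|A(x-\bar x)\|-w_j\big)_+\le C\zeta\sqrt N.
\end{equation}
For any $\sigma''$ with positive entries, we have $F(Z+V)\le Q_{\sigma''}F(Z)+\sum_jw_j^2/\sigma_j''$ whenever $\|v_j\|\le w_j$. Hence \eqref{additive} and the Lipschitz bound on $F$ give
\begin{equation}\label{fine}
\E\max_{T'}F(AX)\le\E\max_{T'}Q_{\sigma''}F(A\bar X)+\sum_j\frac{w_j^2}{\sigma_j''}+C\zeta N.
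\end{equation}

{\bf Equalizing the Gram matrices.} All the matrices $\bar X^T\bar X$ are within $C\zeta$ of $X^{*T}X^*$. Thus $\Sigma=X^{*T}X^*+C\zeta I_2$ satisfies $0\preceq\Sigma-\bar X^T\bar X\preceq2C\zeta I_2$, and $\tr\Sigma\le1$ for large $J$. Append the two rows of $(\Sigma-\bar X^T\bar X)^{1/2}$ to each $\bar X$. This produces a set $\tilde T\subset\R^{(n+2)\times2}$ with constant Gram matrix $\Sigma$ and $\log|\tilde T|\le2^{J+1}N$.

Append two independent Gaussian columns to $A$. Passing to $\tilde T$ changes the expectation on the right of \eqref{fine} by at most $C\sqrt\zeta N$, and it changes each width by at most $C\sqrt\zeta\le\zeta\sqrt N$. By \eqref{additive}, we can choose $\bar w=w+C\zeta\sqrt N\le2\sqrt N$ so that
\[
w_j':=\bar w-w_j\ge\omega(\tilde T_j)+\zeta\sqrt N.
\]

{\bf Combining the scales.} Set $\sigma_j'=\sigma w_j'/\bar w$ and $\sigma_j''=\sigma w_j/\bar w$. Then
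\[
\sigma_j'+\sigma_j''=\sigma,\qquad\sigma_j'\ge\frac{\eta\zeta}2,\qquad\frac{(w_j')^2}{\sigma_j'}+\frac{w_j^2}{\sigma_j''}=\frac{\bar w^2}\sigma.
\]
Apply Proposition \ref{prop gram} to $\tilde T$, $Q_{\sigma''}F$ and $\sigma'$, with $2^{J+1}N$ in place of $N$ and $2^{-J-1}\eta\zeta$ in place of $\eta$. Together with \eqref{fine}, this gives
\[
\E\max_{T'}F(AX)\le\E Q_\sigma F(G)+\frac{2\bar w^2}\sigma+C\sqrt\zeta N.
\]
Here $G$ has the law of $AX^*+\sqrt{C\zeta}\,G'$, where $G'$ is an independent $k\times2$ standard Gaussian matrix. Replacing $G$ by $AX^*$ therefore costs at most $C\sqrt\zeta N$. Replacing $\bar w$ by $w$ costs at most $C\zeta N/\eta$. For $J$ large enough, the errors sum to at most $\eta N$. \qed

\section{Local properties of the embedding}\label{sec local}
Theorem \ref{thm local} follows by finding where the lower envelope becomes positive.

\begin{proof}[Proof of Theorem \ref{thm local}]
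Use polar coordinates for a standard Gaussian vector in the plane. With probability $1-\theta$ we have $\rho_{1-\theta}=0$. Conditionally on being nonzero, it has the law of $R\sin\varphi$, where $R^2$ is chi-squared with two degrees of freedom and $\varphi$ is independent and uniform on $[0,\pi\theta/2]$. Consequently,
\begin{equation}\label{second moment}
\E\rho_{1-\theta}^2=\frac4\pi\int_0^{\pi\theta/2}\sin^2\varphi\,d\varphi=\Psi_0(\theta),\qquad\E\rho_{1-\theta}^4\le C\theta^5.
\end{equation}
Let $\tau^3=2\Psi_0(\delta)/(2+\eps)$. Since $c\theta^3\le\Psi_0(\theta)\le C\theta^3$, we have $c\delta\le\tau\le C\delta$. For $\theta\ge\delta$ and $t_*=t_*(1-\theta,\tau^3)$,
\[
\E\big[\rho_{1-\theta}^2\one\{\rho_{1-\theta}>t_*\}\big]=\Psi_0(\theta)-\tau^3\ge c\eps\theta^3.
\]
By Cauchy--Schwarz and \eqref{second moment}, $h_-(\theta,\tau^3)=\Pro(\rho_{1-\theta}>t_*)\ge c\eps^2\theta$. Since $\tau\le C\theta$, the claim follows from Theorem \ref{thm envelope} with a sufficiently small multiple of $\eps^2$ in place of $\eps$.
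\end{proof}

\section{Optimality for effectively sparse vectors}\label{sec sharp}
The lower bounds use the idea of \cite{DMS,DS}: the image of a small convex set contains a large ball, which can be used to flip the smallest measurements. To obtain the exact constant, we move both points and divide the cost between them.

\begin{proof}[Proof of Theorem \ref{thm sharp}]
For fixed $r\in(0,1)$, let
\begin{equation}\label{def V}
V=\{v\in\R^n:\ v\perp e_1,e_2,\ \ \|v\|_1\le\sqrt s-2,\ \ \|v\|\le r\}.
\end{equation}
By Lemma \ref{lem width}, both $2\omega^2(K)/m$ and $2\omega^2(V)/m$ tend to $\lambda$. Since $m\to\infty$, Theorems \ref{thm embed} and \ref{thm local} give the upper bounds in the first two statements.

Fix $\theta\in[0,1]$ and $0<\lambda'<\lambda$. Take $r$ so small that $(1+r)\sqrt{\lambda'/2}<\sqrt{\lambda/2}-2r$. By (F2) and (F1), with probability tending to one,
\[
\min_{\|u\|=1}\max_{v\in V}u^TAv\ge(\sqrt{\lambda/2}-2r)\sqrt m.
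\]
The set $AV$ is compact and convex, so it then contains the centered ball of this radius.

Choose unit vectors $x_0,y_0$ in the span of $e_1,e_2$ with $\ang(x_0,y_0)=\theta$. Put $z_i=(a_i^Tx_0,a_i^Ty_0)$ and $t_*=t_*(\theta,\lambda')$. In each row with $0<\rho(z_i)\le t_*$, select the entry of $z_i$ that is smaller in absolute value, breaking ties by a fair coin, and multiply it by $-r$. This adds vectors $u,u'\in\R^m$ to $Ax_0,Ay_0$. By symmetry and the law of large numbers, $\|u\|^2/m$ and $\|u'\|^2/m$ both converge to
\[
\tfrac12(1+r)^2\E[\rho_\theta^2\one\{\rho_\theta\le t_*\}]\le\tfrac12(1+r)^2\lambda'.
\]
With probability tending to one, there are therefore $v,v'\in V$ with $Av=u$ and $Av'=u'$. The points
\[
x=\frac{x_0+v}{\|x_0+v\|},\qquad y=\frac{y_0+v'}{\|y_0+v'\|}
\]
belong to $K$ and satisfy $|\ang(x,y)-\theta|\le2r$. Almost surely no entry of $Ax$ or $Ay$ vanishes, and
\[
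d_A(x,y)=1-d_A(x,-y)=\frac1m\#\{i:\rho(z_i)\le t_*\}\to h_+(\theta,\lambda').
\]

The function $h_+(\theta,\cdot)$ is continuous, and $K=-K$. Letting $\lambda'\uparrow\lambda$ and $r\downarrow0$ slowly proves the third statement. At $\theta=0$ it gives the lower bound in the first statement, because $\rho_0=|g|$ and hence $h_+(0,\lambda)=\Psi^{-1}(\min\{\lambda,1\})$.

For the second statement, let $\delta\in(0,1)$ satisfy $\Psi_0(\delta)<\lambda$, and take $\theta=1-\delta$ and $\lambda'=\Psi_0(\delta)$. By \eqref{second moment}, $t_*=\infty$. The construction then gives $d_A(x,-y)=0$ exactly, while $\ang(x,-y)\ge\delta-2r$.
\end{proof}

\appendix
\section{Supplementary results}
We use the following standard facts.
\begin{itemize}
\item[(F1)] {\bf Gaussian concentration} \cite{BLM}. If $\xi_1,\dots,\xi_M$ are $L$-Lipschitz functions of a standard Gaussian vector, then $\operatorname{Var}\xi_l\le L^2$ and $\E\max_l|\xi_l-\E\xi_l|\le L\sqrt{2\log(2M)}$. Without absolute values the bound is $L\sqrt{2\log M}$.
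\item[(F2)] {\bf Chevet--Gordon inequalities} \cite{Gordon85}. Let $V\subset\R^n$ be compact, with $0\in V$ and $\|v\|\le r$ on $V$. For a fixed matrix $D$,
\[
\E\max_{v\in V}\|DAv\|\le\|D\|_{op}\,\omega(V)+r\|D\|,\qquad\E\min_{\|u\|=1}\max_{v\in V}u^TAv\ge\omega(V)-r\sqrt m.
\]
Also, width is invariant under translations and does not increase under orthogonal projections.
\item[(F3)] {\bf Sudakov minoration and majorizing measures} \cite{Tal}. An $r$-separated subset of $V$ has log-cardinality at most $C\omega^2(V)/r^2$. A finite set $V$ has partitions $(\mathcal A_q)_{q\ge0}$ with $|\mathcal A_q|\le2^{2^q}$ such that $\sum_q2^{q/2}\diam\mathcal A_q(x)\le C\omega(V)$ for every $x\in V$. Here $\mathcal A_q(x)$ is the part containing $x$.
\item[(F4)] {\bf Bernstein and Talagrand--Bousquet inequalities} \cite{BLM}. Let $\psi_1,\dots,\psi_M$ be functions with $|\psi_l|\le1$ and $\E\psi_l(a_1)^2\le v$. Put $\Delta=\max_l\sum_{i=1}^m(\psi_l(a_i)-\E\psi_l(a_i))$. Then for $u>0$,
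\[
\E\Delta\le C\big(\sqrt{mv\log M}+\log M\big),\qquad\Pro\big(\Delta>\E\Delta+C\sqrt{u(mv+\E\Delta)}+Cu\big)\le e^{-u}.
\]
\end{itemize}

\begin{lemma}\label{lem ramsey}
For every $\xi\in(0,1)$ there is an integer $R\ge2$, independent of $n$, with the following property. If $X^1,\dots,X^R\in\R^{n\times2}$ have norm at most $1$, then $|\Omega(X^q,X^{q'})|<\xi/2$ for some $q\ne q'$.
\end{lemma}
\begin{proof}
Choose an integer $d$ with $\log d>1+\pi/\xi$, and let $R=2^d$. Suppose the conclusion fails. Since $\Omega$ is antisymmetric, its signs define a tournament on $2^d$ vertices, which contains a transitive subtournament on $d$ vertices. After relabeling, $\Omega(X^q,X^{q'})\ge\xi/2$ for $q<q'\le d$. Therefore
\[
\sum_{q\ne q'}\frac{\Omega(X^q,X^{q'})}{q'-q}\ge\xi\sum_{j=1}^{d-1}\frac{d-j}j\ge\xi d(\log d-1)>\pi d,
\]
where $q,q'$ range over $1,\dots,d$. On the other hand, $\Omega(X,X')$ is the inner product of $X$ with $(x_2',-x_1')$. By Hilbert's inequality, the matrix with zero diagonal and off-diagonal entries $1/(q'-q)$ has operator norm at most $\pi$. The sum is therefore at most $\pi d$, a contradiction.
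\end{proof}

\begin{lemma}\label{lem width}
Fix $r\in(0,1)$ and let $V$ be as in \eqref{def V}. If $s\to\infty$ and $n/s\to\infty$, then both $\omega(V)$ and $\omega(K_{n,s})$ equal $(1+o(1))\sqrt{2s\log(n/s)}$.
\end{lemma}
\begin{proof}
For $v\in V$ we have $v+\sqrt{1-\|v\|^2}\,e_1\in K_{n,s}$. Thus $V$ lies in a projection of $K_{n,s}$, and $\omega(V)\le\omega(K_{n,s})$.

Let $b=\sqrt{2\log(n/s)}$. Every $x\in K_{n,s}$ satisfies $h^Tx\le b\sqrt s+(\sum_i(|h_i|-b)_+^2)^{1/2}$. Since $\E(|g|-b)_+^2\le e^{-b^2/2}=s/n$, we obtain $\omega(K_{n,s})\le(b+1)\sqrt s$.

For the lower bound, take $k=\lceil s/r^2\rceil$ disjoint blocks of $\lfloor(n-2)/k\rfloor$ coordinates in $\{3,\dots,n\}$. In each block, put weight $(\sqrt s-2)/k$ on the coordinate where $h$ is largest. The resulting vector belongs to $V$. Each block maximum has mean $(1+o(1))b$, so $\omega(V)\ge(1+o(1))b\sqrt s$.
\end{proof}
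\end{document}
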